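# Diagnostics and Inference for Causal Decomposition Analysis without Density Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting estimators for causal decomposition analysis (CDA) use a ratio of two conditional densities. Recent proposals aim to model and check this weight without modeling either density. We determine how far that is possible when the allowable covariates are continuous and the densities are only assumed bounded above and below.

A bounded weight escapes every valid test, at every sample size, exactly when it is an empirical likelihood weight balancing some linear space of functions of the point of intervention. One mean-one identity, evaluated on an artificial sample, detects every other weight. A weight that is correct for some distribution can be checked completely exactly when it determines the interventional density.

We then study inference for a finite-valued point of intervention, with the disadvantaged group as the standard population. We find the exact limit of honest confidence sets under any compact weight model with a sufficiently loose overlap bound. If the model contains the constant weight, no honest set can rule out a zero effect, even when the conditional outcome distribution is known. For a binary point of intervention, zero is the only competing value, provided that the weight has Hölder smoothness above half the covariate dimension and is nontrivial at every value of the allowables. An honest set then consists of a root-$n$ interval and a shorter interval around zero. With three or more levels and a sufficiently large Hölder ball, honest sets generically do not shrink. Finally, we show that several common logistic specifications of bridging weights can be correct only if the non-allowable covariates do not confound.

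## 1 Introduction

Causal decomposition analysis (CDA) asks how an outcome disparity would change if a disadvantaged group received a point of intervention in the way that an advantaged group does. In the formulation of Jackson (2021), the intervention may depend only on allowable covariates, while non-allowable covariates are used to control confounding. The resulting weight is a ratio of two densities with different conditioning sets.

Those densities are hard to model. Jackson, Chang, Meche and Nguyen (2026) therefore introduced bridging estimators, which obtain the weight from odds models fitted to artificial samples. They also proposed diagnostics for judging weights before looking at results. However, their balance diagnostic for the full weight needs a model for one of the densities, and their weight-based guarantees assume that the weight is consistently estimated. Two questions remain. What can be checked about a weight without a density model? What can be inferred from a model for the weight alone?

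### 1.1 Contributions & Related Literature

We answer the first question for continuous allowables and bounded weights and densities. Theorem 1 identifies all weights that the data cannot refute, and gives a finite-sample test that is consistent against the rest. Existing diagnostics examine the mean of the weights (Cole and Hernán, 2008) or balance against a target (Chattopadhyay et al., 2020; Jackson et al., 2026; Linden, 2026). Related weights have been fitted through odds models (Díaz et al., 2021; Rudolph et al., 2022), Riesz learning (Liu et al., 2024) and energy balancing (Odaka and Sakamaki, 2026). To our knowledge, no complete set of diagnostics was previously available.

The closest theorem is that of Shah and Peters (2020): a valid test of conditional independence given a continuous variable has no power beyond its level. That corresponds to the constant weight. We treat every bounded weight and find that testability can be absent, partial or complete. Our impossibility proofs use the convex hull principle of Le Cam and Kraft (Kraft, 1955) and the device of hiding a variable inside a continuous covariate (Robins and Ritov, 1997; Shah and Peters, 2020; Kim et al., 2022). The new step is to compute the hull and identify it with empirical likelihood (Owen, 1988; Qin and Lawless, 1994). The first-order condition behind that identification is familiar from log-optimal portfolios (Bell and Cover, 1988; Larsson et al., 2025).

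We answer the second question for finite-valued points of intervention. Theorem 2 gives the exact limit of honest confidence sets under a compact weight model. Theorems 3 and 4 show that, for smooth weights, binary and non-binary points of intervention behave differently. Theorem 5 gives an incompatibility result for logistic bridging weights, in the spirit of the g-null paradox (Robins and Wasserman, 1997).

### 1.2 Motivating Example & Notation

In the example of Jackson et al. (2026), $G=1$ and $G=0$ denote Black and White patients, $Z$ is intensification of antihypertensive treatment, and $Y$ is uncontrolled hypertension. The allowables $A=(A_z,A_y)$ include baseline blood pressure and age. The non-allowables $N$ include insurance type and neighborhood deprivation.

We observe $n$ independent copies of $(G,A,N,Z,Y)$, with $Y\in[0,1]$ and $A\in[0,1]^{d_A}$, $d_A\ge1$. The ranges $\mathcal N$ and $\mathcal Z$ of $N$ and $Z$ are each the product of a finite set and a unit cube, and either factor may be trivial. Integrals $dz$ use counting measure times Lebesgue measure. We write $\mathrm E_g$ for expectation given $G=g$, $\mathrm P_n$ for the sample average, and $\mathrm P_{1n}$ for the average in the $G=1$ sample.

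It is convenient to treat the advantaged group as one more level of $N$. Define the *stratum* $S$ to equal $N$ when $G=1$ and a new symbol $\circ$ when $G=0$. Let $\rho$ be the distribution that puts mass $1/2$ on $\circ$ and spreads the rest uniformly over $\mathcal N$. Write $p(z\mid s,a)$ for the density of $Z$ given $(S,A)$. The critical density of $Z$, from which the intervention draws, is $\lambda(z\mid a)=p(z\mid\circ,a)$.

### 1.3 Outline of the Paper

Section 2 defines the weight and what it means to refute one. Section 3 treats diagnostics, Section 4 treats inference, and Section 5 treats logistic bridging weights. Section 6 gives practical guidance. All proofs are in the Supplement.

## 2 The Interventional Weight

**Assumption 1 (Overlap).** For some $\kappa>0$, both $p(z\mid s,a)$ and the density of $(S,A)$ with respect to $\rho\otimes\text{Lebesgue}$ take values in $[\kappa,1/\kappa]$.

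Let $\mathcal P_\kappa$ be the set of such laws, and let $\mathcal P=\bigcup_{\kappa>0}\mathcal P_\kappa$. The *interventional weight* of $P\in\mathcal P$ is

$$\omega(z,s,a)=\frac{\lambda(z\mid a)}{p(z\mid s,a)}.$$

We take $G=1$ as the standard population. Under the identifying assumptions of Jackson et al. (2026), the intervention changes the disparity by

$$\Delta(P)=\theta_1^*-\theta_1=\mathrm E_1[(\omega-1)Y].$$

A *candidate weight* is a fixed measurable function $w$ with $w(z,\circ,a)=1$ and $1/B\le w\le B$ for some $B$. It may have been fitted on a separate sample. Weighting by $w$ targets $\Delta_w(P)=\mathrm E_1[(w-1)Y]$. The hypothesis that $w$ is correct is $\mathcal H_w=\{P\in\mathcal P:\omega=w\text{ a.e.}\}$.

**Definition 1 (Irrefutable Weight).** A candidate $w$ is *irrefutable under $P$* if $\mathcal H_w$ is nonempty and, for every $n$ and every randomized test $\varphi$ based on $n$ observations,

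$$\mathrm E_P[\varphi]\le\sup_{P'\in\mathcal H_w}\mathrm E_{P'}[\varphi].$$

Otherwise $w$ is *refutable* under $P$.

A diagnostic can flag an irrefutable weight no more often than its own worst-case false alarm rate. The tests in this definition may use the outcomes.

## 3 Diagnostics

### 3.1 The Bridged Mean-One Identity

Give each observation an artificial stratum $S^\diamond$, drawn independently from $\rho$. Define

$$R_w=\frac{w(Z,S,A)}{w(Z,S^\diamond,A)}.$$

When $w=\omega$, the conditional mean of $R_w$ given $(S,S^\diamond,A)$ is $\int p(z\mid S^\diamond,A)\,dz$. A correct weight therefore satisfies

$$\mathrm E[R_w\mid S,S^\diamond,A]=1\quad\text{almost surely}.\tag{1}$$

The case $S^\diamond=\circ$ is a conditional version of the usual mean-one check. The case $S=\circ$ says that the reciprocal weight has conditional mean one in the advantaged group, whatever value of $N$ is inserted. The remaining cases compare two values of $N$.

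We test (1) by combining a dictionary of moments (Bierens, 1990) with betting (Ramdas et al., 2023). Let $f_1,f_2,\ldots$ be $L^2$-dense among functions of $(s,s',a)$ bounded in absolute value by $1/(2B^2)$. Reject at level $\alpha$ when

$$\sum_{k\ge1}2^{-k}\prod_{i=1}^n\Big\{1+f_k(S_i,S_i^\diamond,A_i)(R_{w,i}-1)\Big\}\ge\frac1\alpha.\tag{2}$$

This test uses no outcomes and no density estimates.

### 3.2 Empirical Likelihood Weights

**Definition 2 (Empirical Likelihood Weight).** For each $a$, let $V_a$ be a linear subspace of $L^2(\mathcal Z)$ containing the constants. A candidate $w$ is the *empirical likelihood (EL) weight for $V$ under $P$* if, for almost every $(s,a)$, the function $w(\cdot,s,a)$ maximizes $\int\log v(z)\,p(z\mid s,a)\,dz$ over positive $v\in L^2(\mathcal Z)$ subject to

$$\int g(z)v(z)p(z\mid s,a)\,dz=\int g(z)\lambda(z\mid a)\,dz\quad\text{for all }g\in V_a.\tag{3}$$

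An EL weight equalizes selected features of $Z$ with the advantaged group, within each level of $(N,A)$. Selecting only the constants gives $w\equiv1$, and selecting all functions gives $w=\omega$. By (3), $\Delta_w=\Delta$ whenever the outcome regression, viewed as a function of $z$, lies in $V_a$.

### 3.3 A Complete Characterization

**Theorem 1.** *Let $P\in\mathcal P_\kappa$ and let $w$ be a candidate weight. The following are equivalent.*

*(a) The weight $w$ is irrefutable under $P$.*

*(b) Identity (1) holds under $P$.*

*(c) The weight $w$ is an EL weight under $P$ for some $V$.*

*Test (2) has level $\alpha$ over $\mathcal H_w$ for every $n$. When (b) fails, its probability of not rejecting tends to zero exponentially.*

*When (b) holds, (a) remains true if $\mathcal H_w$ is restricted to laws with the same distribution of $Y$ given $(S,A,Z)$ as $P$. If $Z$ has $K<\infty$ levels, $\mathcal H_w$ may be further restricted to $\mathcal P_{\kappa'}$, for a constant $\kappa'=\kappa'(\kappa,B,K)\in(0,\kappa]$.*

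Thus (1) exhausts the testable implications of a correct weight. In particular, the outcomes reveal no further violations. When $N$ is absent, there are only two checks: $\mathrm E_1[w\mid A]=1$ and $\mathrm E_0[1/w\mid A]=1$, where $w$ denotes the weight function of the $G=1$ group.

**Corollary 1.** *Suppose that $\mathcal H_w$ is nonempty. Then $w$ is refutable under every $P\in\mathcal P\setminus\mathcal H_w$ if and only if all laws in $\mathcal H_w$ have the same critical density $\lambda$.*

A weight that can be checked completely is therefore already a specification of the critical density. For $K$-level $Z$, this happens exactly when the vectors $1/w(\cdot,s,a)$ span $\mathbb R^K$ for almost every $a$, ignoring null sets of $s$. For binary $Z$, it suffices that $w(\cdot,\cdot,a)$ is not almost everywhere one, for almost every $a$. If $N$ has $J$ levels and $Z$ has more than $J+1$, it never happens.

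An undetectable error can reverse the conclusion. Let $N$ be absent and let nothing depend on $A$. Suppose that $Z$ is uniform on three levels when $G=1$, that $\lambda=(1/16,3/4,3/16)$, and that $Y=\mathrm I(Z=3)$. The weight $w=(1/2,1,3/2)$ passes both checks. Yet $\Delta_w=1/6$, while $\Delta=-7/48$.

### 3.4 Approximately Correct Weights

Fitted weights are rarely exact, so the size of a violation also matters. Let $D_w=\mathrm E[R_w\mid S,S^\diamond,A]-1$, and let norms be $L^2$ norms under the reference measures.

**Proposition 1.** *For $P\in\mathcal P_\kappa$ we have $\|D_w\|\le C\|w-\omega\|$, where $C$ depends only on $\kappa$, $B$ and $\mathcal Z$. Suppose also that, for almost every $a$ and every $u\in L^2(\mathcal Z)$,*

$$\Big\|\int \frac{u(z)}{w(z,\cdot,a)}\,dz\Big\|_{L^2(\rho)}\ge\gamma\|u\|.$$

*Then $\gamma\|w-\omega\|\le C\|D_w\|$.*

## 4 Inference from a Weight Model

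### 4.1 Overview

In this section $Z$ has $K<\infty$ levels. Let $\mathcal W$ be a set of candidate weights that share a bound $B$, and assume that it is compact in the supremum norm. Examples are continuously parametrized families with a compact parameter set, and Hölder balls. The model is

$$\mathcal M=\{P\in\mathcal P_\kappa:\omega\in\mathcal W\}.$$

A confidence set $C_n$ is a random closed subset of $\mathbb R$. It is *honest* if $\liminf_n\inf_{P\in\mathcal M}P\{\Delta(P)\in C_n\}\ge1-\alpha$.

### 4.2 The Limit of Honest Confidence Sets

Define

$$\mathcal D(P)=\{\Delta_w(P):w\in\mathcal W\text{ is an EL weight under }P\}.$$

**Theorem 2.** *Let $P\in\mathcal P_{\kappa_0}$ have its weight in $\mathcal W$, and let $\kappa\le\kappa'(\kappa_0,B,K)$.*

*(a) For every $n$, every confidence set $C_n$ and every $\delta\in\mathcal D(P)$,*

$$P(\delta\in C_n)\ge\inf_{P'\in\mathcal M}P'\{\Delta(P')\in C_n\}.$$

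*This remains true if the distribution of $Y$ given $(S,A,Z)$ is known.*

*(b) There is an honest confidence set, constructed without knowledge of $P$, that converges in probability to $\mathcal D(P)$ in Hausdorff distance.*

*(c) Every $\delta\in\mathcal D(P)$ satisfies $2\delta^2\le\mathrm E_1[-\log\omega]$. If $\mathcal W$ contains the constant weight, then $0\in\mathcal D(P)$.*

The two directions of inference are not symmetric. When $\omega$ is close to one, a weight model suffices to establish that the intervention changes little. If the model contains the constant weight, it never suffices to establish that the intervention changes anything. This holds even for a correct model with only two members, $\omega$ and $1$.

### 4.3 Smooth Weights

Let $d$ be the number of continuous coordinates of $(N,A)$. Let $\mathcal W_\beta$ consist of the candidates with bound $B$ whose $\beta$-Hölder norm in those coordinates is at most $L$, where $L\ge1$. For a law with $\omega\in\mathcal W_\beta$, define

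$$\sigma(a)=\max_{s_1,\ldots,s_K}\Big|\det\big[1/\omega(z,s_k,a)\big]_{k,z}\Big|,\qquad \epsilon_n=\Big(\frac{\log n}{n}\Big)^{\beta/d_A}.$$

Where $\sigma$ is bounded away from zero, smoothness of the weight implies smoothness of $\lambda$. The next result shows that an outcome-free check can extend this nondegeneracy from one unknown value of $a$ to all values.

**Theorem 3.** *Let $\mathcal W=\mathcal W_\beta$ with $\beta>d/2$, and fix $\sigma_0>0$ and $\alpha\in(0,1)$. There are a constant $C$, an outcome-free check and an estimator $\hat\Delta$ with the following properties.*

*(a) The check passes with probability tending to one, uniformly over $P\in\mathcal M$ with $\min_a\sigma(a)\ge\sigma_0$.*

*(b) Uniformly over $P\in\mathcal M$ with $\max_a\sigma(a)>C\epsilon_n$,*

$$P\big(\text{the check passes and }|\hat\Delta-\Delta|>Cn^{-1/2}\big)\le\alpha+o(1).$$

No smoothness is required of the outcome regression or of the covariate densities. For binary $Z$, the laws excluded from (b) have weights very close to one. This gives a confidence set that is honest over the entire model.

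**Corollary 2.** *In the setting of Theorem 3, let $Z$ be binary. When the check passes, set*

$$C_n=[-BC\epsilon_n,\ BC\epsilon_n]\ \cup\ [\hat\Delta-Cn^{-1/2},\ \hat\Delta+Cn^{-1/2}].$$

*Otherwise set $C_n=[-1,1]$. Then $C_n$ is honest over $\mathcal M$. If $\min_a\sigma(a)\ge\sigma_0$, its total length is $O(n^{-1/2})$ with probability tending to one.*

Here $\epsilon_n=o(n^{-1/2})$. Under the overlap condition of Theorem 2, the point zero cannot be dropped.

### 4.4 Points of Intervention with Three or More Levels

For binary $Z$ there are only two choices of $V_a$. For $K\ge3$ there is a continuum, and Corollary 2 has no analogue.

**Theorem 4.** *Let $K\ge3$ and $\beta>0$. Fix a law of $(S,A,Z)$ satisfying Assumption 1, with each $p(z\mid\cdot)$ $\beta$-Hölder and $\omega\not\equiv1$. Let $\mathcal W=\mathcal W_\beta$, with $B$ and $L$ sufficiently large and then $\kappa$ sufficiently small. There is a nonzero continuous function $\psi(Z,N,A)$ such that, for every conditional distribution of $Y$ and every honest $C_n$,*

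$$\liminf_n\mathrm E_P[\text{Lebesgue measure of }C_n]\ge(1-\alpha)\,\big|\mathrm E_1[\psi Y]\big|.$$

The bound is positive for every outcome regression outside one hyperplane, however large $\beta$ is.

## 5 Logistic Bridging Weights

When a bridging weight is built from logistic odds models, $\log w$ is a signed sum of their linear predictors. Identity (1) places a strong restriction on such functions. Below, a *spline* is a continuous function on a cube that is polynomial on each of finitely many boxes covering the cube.

**Theorem 5.** *Suppose that a candidate weight has one of the following forms for $s\in\mathcal N$.*

*(i) $\log w=c(z,a)+b(s,a)$, with no $Z\times N$ terms.*

*(ii) $\mathcal N$ is a cube and $\log w=c(z,a)+b(s,a)+g(z,a)^\top s$, where each $b(\cdot,a)$ is a spline.*

*(iii) $\mathcal N$ is a cube, $Z$ is finite-valued, and each $\log w(z,\cdot,a)$ is a spline.*

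*If (1) holds under some $P\in\mathcal P$, then $w$ does not depend on $N$. In particular, $w$ can be correct only if $Z$ and $N$ are independent given $A$ in the $G=1$ group.*

This does not contradict the robustness results of Jackson et al. (2026). It shows that, for these specifications, their routes to consistency through the interventional weight are unavailable whenever $N$ confounds. Their routes through the outcome regression are unaffected. Models that grow with the sample size can still approximate the weight.

## 6 Conclusion

We characterized what the data can reveal about the interventional weight when the densities are only bounded. The results suggest the following practice.

First, check weights with (1). For finite-valued $Z$, also report the rank of the reciprocal weights, which determines whether the check is complete. Diagnostics that use a fitted density, or that check each bridging odds model separately, remain useful. They assess a stronger hypothesis, which includes a density model.

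Second, state which assumption supports a nonzero finding. For binary $Z$, under the conditions of Corollary 2, a smooth weight leaves two possibilities: the estimated effect, or essentially none. A finding of negligible change loses little by admitting the second. A finding of substantial change needs a further assumption, such as the nondegeneracy condition in Theorem 3(b).

Our analysis has limits. The impossibility results rely on densities that vary rapidly with a continuous allowable, so they do not apply when all allowables take few values. The inference results cover finite-valued $Z$ and independent observations. Theorem 3 gives a rate, and we do not claim that it attains the efficiency bound.

## A Supplemental Material: Proofs

### A.1 Shared Definitions and a Mixture Lemma

For a candidate $w$ and a law $P$, define

$$\ell_{s,a}(z)=w(z,s,a)\,p(z\mid s,a),\qquad \Lambda_a=\Big\{\ell\ge0:\int\frac{\ell(z)}{w(z,s',a)}\,dz=1\text{ for }\rho\text{-a.e. }s'\Big\}.$$

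Write $\lambda_a=\lambda(\cdot\mid a)=\ell_{\circ,a}$. The set $\Lambda_a$ is convex. Its members are probability densities, because $\circ$ is an atom of $\rho$. Two facts follow from the definitions.

- **(F1)** Identity (1) holds if and only if $\ell_{s,a}\in\Lambda_a$ for almost every $(s,a)$.
- **(F2)** Let $\ell_a\in\Lambda_a$ be measurable and bounded away from zero and infinity. Then $\ell_a(z)/w(z,s,a)$ is a conditional density of $Z$ with critical density $\ell_a$ and weight $w$.

**Lemma A.1.** *Let $P\in\mathcal P_\kappa$. Suppose that $\ell_{s,a}=\sum_{j=1}^Jc_j(s,a)\ell_a^j$, where all terms are measurable, $\sum_jc_j=1$, $\ell_a^j\in\Lambda_a$, and, for some $c>0$, $c_j\ge c$ and $c\le\ell_a^j\le1/c$. Put $\kappa'=c\min(\kappa,1/B)$. Then there are random laws $P_M\in\mathcal H_w\cap\mathcal P_{\kappa'}$, with the same distribution of $Y$ given $(S,A,Z)$ as $P$, such that as $M\to\infty$:*

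*(i) for every $n$, the mixture $\mathbb E[P_M^{\otimes n}]$ converges to $P^{\otimes n}$ in total variation;*

*(ii) $\Delta(P_M)\to\Delta_w(P)$ in probability.*

*Proof.* Draw $(S,A)$ from $P$. Draw a latent index $\xi$, equal to $j$ with probability $c_j(S,A)$. Draw $Z$ from $\ell_A^\xi/w(\cdot,S,A)$, and draw the remaining variables from their $P$-distribution given $(S,A,Z)$. The observed variables then have law $P$.

Partition the range of $A$ into $M$ equal cubes, and attach an independent uniform variable to each cube. Let $j(a)$ be the quantile function of $\xi$ given $A=a$, evaluated at the uniform variable of the cube containing $a$. Under $P_M$, let $A$ have its original law. Given $A=a$, draw the other variables from their distribution given $A=a$ and $\xi=j(a)$.

By (F2), $P_M$ has weight $w$, and its conditional density of $Z$ lies in $[c/B,B/c]$. Its density of $(S,A)$ is that of $P$ multiplied by $c_j(s,a)/\mathrm E[c_j(S,a)\mid A=a]$ at $j=j(a)$. This factor lies in $[c,1/c]$. Hence $P_M\in\mathcal P_{\kappa'}$.

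Given values $A_1,\ldots,A_n$ in distinct cubes, the indices $j(A_i)$ are independent and have the correct conditional laws. The mixture therefore agrees with $P^{\otimes n}$ outside an event of probability at most $n^2/(\kappa M)$. This proves (i).

Finally, $\Delta(P_M)=\mathrm E_{P_M}[G(w-1)Y]/\mathrm E_{P_M}[G]$. The numerator and denominator are each a sum of $M$ independent terms of size $O(1/M)$. Their means are the corresponding expectations under $P$. Chebyshev's inequality gives (ii). ∎

### A.2 Proof of Theorem 1

**The test, and (a) ⇒ (b).** Each factor in (2) lies in $[1/2,3/2]$. Under (1), the factors are independent with mean one. Markov's inequality gives the level.

Suppose that $D_w\ne0$, and take $f=tD_w$ with $t>0$ small. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\mathrm E\log\{1+f(R_w-1)\}\ge(t-t^2B^4)\,\mathrm E[D_w^2]>0.$$

The left side is continuous in $f$ for the $L^2$ norm, so it is positive for some $f_k$. Apply Hoeffding's inequality to the logarithm of the $k$th product. The probability of not rejecting tends to zero exponentially, so $w$ is refutable.

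**(b) ⇒ (a), general $Z$.** Partition the strata into $J$ cells $I_j$, consisting of $\{\circ\}$ and dyadic cubes within each discrete level of $N$. Let $\ell_a^j$ be the $\rho$-average of $\ell_{s,a}$ over $s\in I_j$. By (F1) and Fubini's theorem, $\ell_a^j\in\Lambda_a$. It takes values in $[\kappa/B,B/\kappa]$. Put

$$c_j(s)=(1-\varepsilon)\,\mathrm I(s\in I_j)+\varepsilon/J.$$

Obtain $P'$ from $P$ by replacing $p$ with $\sum_jc_j\ell_a^j/w$. Lemma A.1 applies to $P'$, so $\mathrm E_{P'}[\varphi]\le\sup_{\mathcal H_w}\mathrm E[\varphi]$ for every test $\varphi$.

As the partition is refined and $\varepsilon\to0$, martingale convergence gives $\sum_jc_j\ell_a^j\to\ell_{s,a}$ in $L^1$. Thus $P'\to P$ in total variation. For fixed $n$, the inequality passes to the limit.

**(b) ⇒ (a), finite $Z$ with fixed overlap.** Now $\Lambda_a$ is the intersection of the probability simplex with an affine space. A vertex of this polytope is determined by its support. We can therefore list the vertices, with repetition, as $v^1,\ldots,v^J$, where $J=2^K$. Let $\bar v$ be their average and put $\varepsilon=\kappa/(2B)$. Every entry of $\ell_{s,a}$ is at least $2\varepsilon$. Hence

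$$\ell'=\frac{\ell_{s,a}-\varepsilon\lambda_a-\varepsilon(1-\varepsilon)\bar v}{(1-\varepsilon)^2}$$

is nonnegative. It is an affine combination of members of $\Lambda_a$, so it belongs to $\Lambda_a$. Write $\ell'=\sum_jt_jv^j$ as a convex combination, and set

$$\ell_a^j=\varepsilon\lambda_a+(1-\varepsilon)v^j,\qquad c_j=\varepsilon/J+(1-\varepsilon)t_j.$$

Then $\sum_jc_j\ell_a^j=\ell_{s,a}$ exactly.

For measurability, let $r_s(a)=1/w(\cdot,s,a)$ and $\Gamma_a=\int r_s(a)r_s(a)^\top\rho(ds)$. Then $\Lambda_a=\{\ell\ge0:\Gamma_a(\ell-\lambda_a)=0\}$. The vertices can be chosen as semialgebraic, hence Borel, functions of $(\Gamma_a,\lambda_a)$. The $t_j$ can be chosen likewise as functions of the vertices and $\ell'$.

Lemma A.1 now applies to $P$ itself, with $c=\varepsilon\min(\kappa,2^{-K})$. This defines $\kappa'(\kappa,B,K)$. Neither this construction nor the previous one alters the conditional distribution of $Y$.

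**(b) ⇒ (c).** Fix $a$ outside a null set and define

$$V_a=\Big\{g\in L^2(\mathcal Z):\int g\,(\ell_{s,a}-\lambda_a)\,dz=0\text{ for a.e. }s\Big\}.$$

By separability, one null set of $s$ serves for all $g\in V_a$. Thus $w(\cdot,s,a)$ satisfies (3) for almost every $s$. By (F1) and Fubini's theorem, $V_a$ contains the constants and contains $1/w(\cdot,s,a)$ for almost every $s$. For such an $s$ and any feasible $v$,

$$\int\log\frac vw\;p\,dz\le\int\frac vw\,p\,dz-1=\int\frac{\lambda_a}w\,dz-1=0.$$

Hence $w(\cdot,s,a)$ is a maximizer.

**(c) ⇒ (b).** Fix $a$ and two strata $s,s'$ at which $w$ is a maximizer. By (3), the bounded function $u=\ell_{s,a}-\ell_{s',a}$ is orthogonal to $V_a$. Thus $w(\cdot,s',a)+tu/p(\cdot\mid s',a)$ is feasible at $s'$ for all small $|t|$. The derivative of the objective at $t=0$ must vanish, which gives $\int u/w(\cdot,s',a)\,dz=0$. Therefore

$$\int\frac{\ell_{s,a}(z)}{w(z,s',a)}\,dz=\int p(z\mid s',a)\,dz=1.$$

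This is (1). ∎

### A.3 Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Suppose that two laws in $\mathcal H_w$ have critical densities $\lambda\ne\lambda'$. Form a law with $p(\cdot\mid\circ,a)=\lambda_a$ and $p(\cdot\mid s,a)=\lambda'_a/w(\cdot,s,a)$ for $s\ne\circ$. It satisfies (1) by (F1). Its weight for $s\ne\circ$ is $w\lambda/\lambda'$. So $w$ is wrong and irrefutable under this law.

Conversely, suppose that $w$ is wrong and irrefutable under $P$. Then $\ell_{s,a}\in\Lambda_a$ almost everywhere, and $\ell_{s,a}\ne\lambda_a$ on a set of positive measure. By Fubini's theorem, some $s_0$ has $\ell_{s_0,a}\in\Lambda_a$ for almost every $a$, and $\ell_{s_0,a}\ne\lambda_a$ on a set of $a$ of positive measure. Applying (F2) to $\lambda_a$ and to $\ell_{s_0,a}$ gives two laws in $\mathcal H_w$ with different critical densities. ∎

**Proposition 1.** Direct calculation gives

$$D_w(\circ,s',a)=\int\lambda(z\mid a)\Big\{\frac1{w(z,s',a)}-\frac1{\omega(z,s',a)}\Big\}dz,$$

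$$D_w(s,s',a)-D_w(\circ,s',a)=\int\frac{p(z\mid s,a)\,(w-\omega)(z,s,a)}{w(z,s',a)}\,dz.$$

The first claim follows from the Cauchy–Schwarz inequality. For the second, apply the assumed lower bound to $u=p\,(w-\omega)$ in the last display, and integrate over $(s,a)$. Since $\rho\{\circ\}=1/2$, the left side has norm at most $(1+\sqrt2)\|D_w\|$. The right side has norm at least $\gamma\kappa\|w-\omega\|$. ∎

### A.4 Proof of Theorem 2

**(a)** Let $\delta=\Delta_w(P)$ for an EL weight $w\in\mathcal W$. The finite-$Z$ construction in Section A.2 gives random laws $P_M\in\mathcal M$ with the same conditional distribution of $Y$ as $P$. For $t>0$, both parts of Lemma A.1 give

$$P\{\operatorname{dist}(\delta,C_n)\le t\}=\lim_M\mathbb E\big[P_M\{\operatorname{dist}(\delta,C_n)\le t\}\big]\ge\inf_{P'\in\mathcal M}P'\{\Delta(P')\in C_n\}.$$

Let $t\downarrow0$ and use that $C_n$ is closed.

**(b)** Put $T_n(w)=\sum_k2^{-k}|\mathrm P_n[f_k(R_w-1)]|$. Let $C_n$ be the closed $n^{-1/4}$-neighborhood of

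$$\big\{\mathrm P_{1n}[(w-1)Y]:w\in\mathcal W,\ T_n(w)\le n^{-1/4}\big\}.$$

If $w\in\mathcal W$ satisfies (1), then $\mathrm E[T_n(w)]\le n^{-1/2}$. Markov's and Chebyshev's inequalities then give $P(\Delta_w\in C_n)\to1$, uniformly over laws in $\mathcal M$ and such $w$. Taking $w=\omega$ proves honesty.

Let $T$ be the population version of $T_n$. It is continuous on $\mathcal W$, and by Theorem 1 it vanishes exactly at the EL weights. Hence $\mathcal D(P)$ is compact. Applying the preceding paragraph to a finite net of $\mathcal D(P)$ shows that $\sup_{\delta\in\mathcal D(P)}\operatorname{dist}(\delta,C_n)\to0$ in probability.

Both $T_n(w)$ and $\mathrm P_{1n}[(w-1)Y]$ are Lipschitz in $w$ for the supremum norm, with a fixed constant. By compactness, they converge in probability to $T(w)$ and $\Delta_w$ uniformly over $\mathcal W$. For each $t>0$, $T$ is bounded away from zero on the compact set $\{w:\operatorname{dist}(\Delta_w,\mathcal D(P))\ge t\}$. This gives the other half of Hausdorff convergence.

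**(c)** Let $w$ be an EL weight. Since $\omega$ is feasible in (3), $\mathrm E_1[-\log w]\le\mathrm E_1[-\log\omega]$. Also $\mathrm E_1[w]=1$, so $\mathrm E_1[-\log w]$ is the Kullback–Leibler divergence between the $G=1$ law and its reweighting by $w$. Pinsker's inequality and $Y\in[0,1]$ give the bound. The constant weight satisfies (1) under every law and has $\Delta_w=0$. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

We first construct the estimator. The construction adapts the undersmoothing and higher-order corrections of Robins et al. (2008) and Newey and Robins (2018).

**Lemma A.2.** *Let $Z$ be finite-valued and $\beta>d/2$. There is an estimator with $\hat\Delta-\Delta=O_P(n^{-1/2})$, uniformly over laws in $\mathcal P_\kappa$ for which $\lambda$ and $p$ have $\beta$-Hölder norms below a fixed constant.*

*Proof.* Use cubes of side $t\asymp n^{-1/(2\beta)}$, so that $nt^d$ grows as a positive power of $n$. Split the sample into $J+3$ equal folds, with $J$ a constant chosen below. In one fold, estimate $\lambda$ in the $G=0$ sample by least-squares polynomials of degree $\lceil\beta\rceil-1$ on each cube of $A$. In $J+1$ other folds, obtain estimates $\hat p_0,\ldots,\hat p_J$ of $p$ in the same way. These use the $G=1$ sample and cubes of $(N,A)$, separately for each discrete level of $N$.

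By overlap and Bernstein's inequality, with probability tending to one, all cube counts have their expected order and all rescaled Gram matrices have eigenvalues bounded away from zero. Condition on training values of $(S,A)$ for which this holds. The fits are then independent across cubes and folds, with pointwise bias $O(t^\beta)$. Their pointwise variances are $O(1/(nt^{d_A}))$ for $\hat\lambda$ and $O(1/(nt^d))$ for the $\hat p_i$.

By Hoeffding's inequality, $\|\hat p_0-p\|_\infty\le n^{-c}$ with probability tending to one, for some $c>0$ depending only on $\beta$ and $d$. Condition on such a $\hat p_0$, and choose $J$ with $c(J+1)\ge1/2$. Define

$$U=\sum_{j=0}^J\hat p_0^{-j-1}\prod_{i=1}^j(\hat p_0-\hat p_i),\qquad \hat\Delta=\mathrm P_{1n}[(\hat\lambda U-1)Y],$$

where the average uses the last fold. Independence and the geometric series give $\mathrm EU=1/p+O(n^{-1/2})$ and $\operatorname{Var}(U)=O(1/(nt^d))$, uniformly in $(z,s,a)$. Write

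$$\hat\lambda U=\hat\lambda\,(U-\mathrm EU)+(\hat\lambda-\mathrm E\hat\lambda)\,\mathrm EU+\mathrm E\hat\lambda\,\mathrm EU.$$

Multiply by the outcome regression and integrate over the $G=1$ law. Given $\hat\lambda$, the first term yields a sum of $O(t^{-d})$ independent centered contributions. Each has expected square $O(t^{2d}/(nt^d))$, so the sum has mean square $O(1/n)$. The second term has mean square $O(1/n)$ by the same calculation with $d_A$ in place of $d$. The third term equals $\omega+O(n^{-1/2})$ uniformly.

Finally, $\hat\lambda U$ has bounded second moment, so averaging over the last fold adds $O_P(n^{-1/2})$. ∎

**The check.** Partition the range of $A$ into cubes $Q$ of side $h\asymp(C_1\log n/n)^{1/d_A}$. Partition the strata into $\{\circ\}$ and cubes of side $\eta$ within each discrete level of $N$. The constants $\eta$ and $C_1$ are chosen below.

For a stratum cell $I$, let $\hat r_{I,Q}(z)$ be the relative frequency of $Z=z$ in $I\times Q$, divided by its relative frequency in $\{\circ\}\times Q$. Let $\hat\sigma_Q$ be the largest absolute determinant formed from $K$ of the vectors $\hat r_{I,Q}$. The check passes if all these ratios are defined and $\hat\sigma_Q\ge\sigma_0/2$ for every $Q$.

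Below, $r_s(a)=1/\omega(\cdot,s,a)$, and $\operatorname{osc}_Q$ denotes essential oscillation on $Q$ in the maximum norm. All constants are uniform over $\mathcal M$, and $n$ is large.

**Step 1: what the check measures.** Given $\eta$, choose $C_1$ large. By Chernoff's bound, with probability $1-O(1/n)$, every count in a cell $I\times Q\times\{z\}$ is within a factor $1\pm\eta$ of its mean. We work on this event.

The probability of $Z=z$ given $I\times Q$ is a weighted average of $\lambda(z\mid a)\,r_s(a)(z)$ over that cell. Since $\lambda\ge\kappa$ and $r$ is Hölder, for all $(s,a)\in I\times Q$,

$$\hat r_{I,Q}=r_s(a)+O\big(\eta^{\beta\wedge1}+h^{\beta\wedge1}+\operatorname{osc}_Q\lambda\big).$$

Determinants are Lipschitz on bounded sets. Choosing $\eta$ small gives

$$|\hat\sigma_Q-\sigma(a)|\le\sigma_0/8+C_2\operatorname{osc}_Q\lambda\quad\text{for all }a\in Q.\tag{4}$$

**Step 2: the weight limits oscillation.** Fix $s_1,\ldots,s_K$, and let $H(a)$ have rows $r_{s_k}(a)^\top$. For almost every $a$, continuity in $s$ gives $r_s(a)^\top\lambda_a=1$ for all $s$. Put $e=\det H$ and $u=\operatorname{adj}(H)\mathbf 1$. Cramer's rule gives

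$$e(a)\lambda_a=u(a)\quad\text{for almost every }a.\tag{5}$$

The vector $F=(e,u)$ has uniformly bounded $\beta$-Hölder norm. By (5), $\|F\|_\infty=\|e\|_\infty$. For $a\in Q$ and almost all $a',a''\in Q$,

$$e(a)(\lambda_{a'}-\lambda_{a''})=u(a')-u(a'')+\{e(a)-e(a')\}\lambda_{a'}-\{e(a)-e(a'')\}\lambda_{a''}.$$

Therefore

$$|e(a)|\operatorname{osc}_Q\lambda\le3\operatorname{osc}_QF,\qquad\text{and so}\qquad\sigma(a)\operatorname{osc}_Q\lambda=O(h^{\beta\wedge1}).\tag{6}$$

If $\min_a\sigma(a)\ge\sigma_0$, then (4) and (6) show that the check passes. This proves part (a).

**Step 3: a dichotomy.** Suppose that the check passes and that $\sigma(a)\le\sigma_0/4$ for some $a\in Q$. By (4),

$$\operatorname{osc}_Q\lambda\ge\sigma_0/(8C_2).\tag{7}$$

Then (6) gives $\sigma(a)=O(h^{\beta\wedge1})$. So $\sigma$ never takes the value $\sigma_0/4$. It is continuous on a connected set. Hence either $\sigma>\sigma_0/4$ everywhere or $\sigma<\sigma_0/4$ everywhere.

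**Step 4: the second case.** Here (7) holds on every cube. For every choice of $s_1,\ldots,s_K$, (6) gives

$$\|F\|_\infty\le C_3\max_Q\operatorname{osc}_QF.$$

If $\beta\le1$, the right side is $O(h^\beta)$. If $\beta>1$, it is at most $C_4h\|\nabla F\|_\infty$. In that case we use the standard interpolation inequality for a bounded Hölder ball on a cube:

$$\|\nabla F\|_\infty\le C_5\big(\tau^{-1}\|F\|_\infty+\tau^{\beta-1}\big),\qquad0<\tau\le1.$$

Taking $\tau=2C_4C_5h$ gives $\|F\|_\infty\le\frac12\|F\|_\infty+O(h^\beta)$. For every $\beta$, we conclude that $\max_a\sigma(a)\le C\epsilon_n$ once $C$ is large enough. The laws in part (b) are thus excluded from the second case.

**Step 5: the first case.** Suppose that $\sigma>\sigma_0/4$ everywhere. Each $a$ has a neighborhood of fixed radius on which one choice of $s_1,\ldots,s_K$ gives $|e|\ge\sigma_0/8$. There, $\lambda=u/e$ almost everywhere by (5). These continuous local versions agree on overlaps. Hence $\lambda$, and also $p=\lambda/\omega$, have uniformly bounded $\beta$-Hölder norms. By Lemma A.2, for large enough $C$,

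$$P\big(|\hat\Delta-\Delta|>Cn^{-1/2}\big)\le\alpha+o(1).$$

For every other law in part (b), Steps 3 and 4 show that the check passes with probability $O(1/n)$. This proves Theorem 3. ∎

**Corollary 2.** For binary $Z$, taking $s_1=\circ$ shows that the two entries of $r_s(a)$ differ by at most $\sigma(a)$. Their $\lambda_a$-average is one, so each is within $\sigma(a)$ of one. Thus $|\omega-1|\le B\sigma(a)$ and $|\Delta|\le B\max_a\sigma(a)$.

If $\max_a\sigma(a)\le C\epsilon_n$, the set $C_n$ therefore always contains $\Delta$. Otherwise Theorem 3(b) gives coverage. The statement about length follows from Theorem 3(a). ∎

### A.6 Proof of Theorem 4

Let $\mathbb S$ be the unit sphere among vectors in $\mathbb R^K$ whose entries sum to zero. It is compact, and it is connected because $K\ge3$. For $g\in\mathbb S$, consider the problem in Definition 2 with $V_a=\operatorname{span}(\mathbf 1,g)$.

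Its feasible set is bounded and contains $\omega(\cdot,s,a)$. Its objective has a negative definite Hessian and tends to $-\infty$ as any entry tends to zero. Its two constraints are linearly independent. The problem therefore has a unique positive solution. By the implicit function theorem, this solution is a smooth function of $(g,\lambda_a,p(\cdot\mid s,a))$.

Call the solution $w_g$. It equals one at $s=\circ$, by Jensen's inequality. By compactness, $\omega$ and all the $w_g$ lie in $\mathcal W_\beta$ once $B$ and $L$ are large enough. The map $g\mapsto\Delta_{w_g}(P)$ is continuous, so its range is an interval contained in $\mathcal D(P)$.

Choose $(s,a)$ with $x=p(\cdot\mid s,a)-\lambda_a\ne0$. Take $g_0\in\mathbb S$ orthogonal to $x$, and take $g_1=x/\|x\|$. At this point, the constant weight is feasible for $g_0$, and it is optimal by Jensen's inequality. It is not feasible for $g_1$. Hence $\psi=w_{g_1}-w_{g_0}$ is continuous and nonzero. The interval has length at least

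$$|\Delta_{w_{g_1}}-\Delta_{w_{g_0}}|=|\mathrm E_1[\psi Y]|.$$

Choose $\kappa$ as in Theorem 2. Integrating Theorem 2(a) over the interval and applying Fubini's theorem completes the proof. ∎

### A.7 Proof of Theorem 5

Fix $a$ outside a null set and suppress it. Identity (1) at $S=\circ$ gives

$$\int\frac{\lambda(z)}{w(z,s)}\,dz=1\quad\text{for almost every }s\in\mathcal N.\tag{8}$$

In cases (ii) and (iii), continuity extends (8) to all $s$.

**(i)** Equation (8) reads $e^{b(s)}=\int\lambda(z)e^{-c(z)}dz$. So $b$ is constant.

**(ii)** The function $g$ is bounded because $\log w$ is bounded. Take $s_0$ inside a box on which $b$ is polynomial, and take any direction $v$. By (8), for small $|t|$,

$$b(s_0+tv)-b(s_0)=\log\int e^{-t\,g(z)^\top v}\,\frac{\lambda(z)}{w(z,s_0)}\,dz.$$

The right side is the cumulant generating function of a bounded variable. It is analytic on $\mathbb R$ and grows at most linearly. It agrees with a polynomial near zero, so it is affine. The variable therefore has variance zero. Since $v$ was arbitrary, $g$ is almost everywhere constant, and case (i) applies.

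**(iii)** Restrict $s$ to a line through the interior of a box on which every $\log w(z,\cdot)$ is polynomial. Equation (8) becomes

$$\sum_z\lambda(z)e^{-q_z(t)}=1$$

on an interval, for polynomials $q_z$. By analyticity, this holds for all real $t$. Each $q_z$ is then bounded below by $\log\lambda(z)$. So it is either constant or tends to $+\infty$ as $t\to\infty$.

Letting $t\to\infty$ shows that the terms with constant $q_z$ already sum to one. Any other term would be strictly positive, so there are none. Thus $w(z,\cdot)$ is constant on each box, and by continuity it is constant on $\mathcal N$.

In each case, if $w=\omega$, then $p(z\mid s,a)=\lambda(z\mid a)/w(z,s,a)$ does not depend on $s\in\mathcal N$. This is the stated conditional independence. ∎
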